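\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,float}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How Fast Can Auto-conditioned Methods for\\ Convex Multiobjective Optimization Forget?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The linesearch-free multiobjective methods AC-SDM and AC-NGDM divide gradients by the largest Lipschitz estimate seen so far, so one large estimate shortens all later stepsizes. This paper determines how fast such an estimate can be forgotten by rules that use the newest estimate, the running maximum and the last two stepsizes. For one convex objective, the stepsize is known to be able to recover geometrically. We prove that for two or more objectives linear recovery is the limit. With a cocoercivity estimate, small additive increases of the stepsize preserve convergence to Pareto criticality for smooth convex objectives that are bounded below. Every rule in the class with superlinear recovery cycles through non-critical points on some pair of smooth strongly convex functions in the plane, from an open set of initial points. This holds for both methods and three standard estimates, and includes the Malitsky--Mishchenko rule. For a geometrically discounted maximum of cocoercivity estimates and a fixed number of objectives, the critical discount rate has order $\kappa^{-1/2}$, where $\kappa$ is the condition number. Finally, we overcome the limit by changing the direction-finding subproblem. The resulting linesearch-free method forgets each objective's estimates geometrically. For convex, locally smooth objectives with a bounded initial level set, its iterates converge to a weak Pareto solution, and its record iterates have an $O(1/k)$ rate governed by recent estimates.
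\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{mop}
\min_{x\in\R^n} f(x):=\bigl(f_1(x),\ldots,f_m(x)\bigr)^T,
\end{equation}
where the objectives $f_i:\R^n\to\R$ are convex and continuously differentiable, and no Lipschitz constants of their gradients are known.

Problems with several objectives arise, for example, in multi-task learning \citep{sener}. The basic first-order method is the steepest descent method of \citet{fliege}. When the objectives have very different scales, it helps to divide each gradient by its own curvature estimate \citep{chen}. These methods, and recent parameter-free ones such as that of \citet{miyazaki}, select stepsizes by backtracking.

Backtracking can be avoided by accumulating past information, as in the Adagrad-like method of \citet{desantis}. Building on the auto-conditioned stepsizes of \citet{lan} and \citet{yagishita}, \citet{jiang} proposed AC-SDM and AC-NGDM. The first scales the steepest descent direction by the running maximum of all local Lipschitz estimates. The second keeps one running maximum per objective. A running maximum never decreases, so both methods remain slow after leaving a region of high curvature. Jiang points out the sensitivity of the maximum to a single large estimate and leaves more flexible choices as an open problem.

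For one convex objective there is a good answer. \citet{malitsky} let the stepsize grow geometrically, subject to a bound given by the newest estimate. Their method does not decrease the objective monotonically, yet it converges for every convex function with a locally Lipschitz gradient and a minimizer. See \citet{latafat} for the composite case. One might expect the same rule to work with the multiobjective steepest descent direction. We show that it does not, and we find what does.

Our results concern a class of \emph{forgetting rules}, defined in Section~\ref{sec:rules}, which contains the rules of Jiang and of Malitsky and Mishchenko. The contributions are the following.
\begin{itemize}
\item \emph{Linear recovery is safe.} With the cocoercivity estimate (E3) below, both methods may increase their stepsizes in every iteration by a small multiple of the reciprocal of the running maximum. For smooth convex objectives that are bounded below, the criticality measure still tends to zero (Theorem~\ref{thm:additive}).
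\item \emph{Faster recovery is not.} If a forgetting rule recovers superlinearly, each method has a periodic orbit of non-critical points on some smooth strongly convex problem with $m=n=2$, and the orbit is reached from an open set (Theorem~\ref{thm:cycle}). In particular, the Malitsky--Mishchenko theorem fails for two objectives. With (E3), we obtain a necessary and sufficient condition for rules with nondecreasing increments, and the exact order of the critical discount rate for fixed $m$ (Corollaries~\ref{cor:iff} and~\ref{cor:kappa}).
\item \emph{A different subproblem permits geometric recovery.} We modify AC-NGDM so that it remembers increases of the objectives. It still evaluates one point per iteration and rejects no step. For convex, locally smooth objectives with a bounded initial level set, its iterates converge. After a delay proportional to $m$ and logarithmic in the old estimates, its $O(1/k)$ bound involves only recent estimates (Theorem~\ref{thm:anchor}).
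\end{itemize}

Cycles are an established way to disprove convergence. \citet{burdakov} gave one for the Barzilai--Borwein method, and \citet{goujaud} used convex interpolation to study cycles of the heavy-ball method. We use interpolation in the same spirit. \citet{lucambio} constructed planar biobjective counterexamples for conjugate gradient methods with Wolfe line searches. Our examples concern linesearch-free rules, including one that is convergent for $m=1$.

Section~2 fixes the notation and the class of rules. Section~3 proves the convergence results, and Section~4 constructs the cycles. Section~5 presents the modified method, and Section~6 concludes.

\section{Preliminaries}
\subsection{Notations and definitions}

Let $[m]=\{1,\dots,m\}$ and $t^\pm=\max\{\pm t,0\}$. The norm is Euclidean, and inequalities between vectors hold componentwise. A function is \emph{$L$-smooth} if its gradient is $L$-Lipschitz, and \emph{smooth} if this holds for some $L$. If all objectives are $\mu$-strongly convex and $L$-smooth, we say that the problem has condition number at most $L/\mu$.

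A point $x$ is a \emph{weak Pareto solution} if no $z$ satisfies $f(z)<f(x)$. Let $-v(x)$ be the point of least norm in $\operatorname{conv}\{\nabla f_i(x):i\in[m]\}$. The map $v$ is continuous, and $x$ is \emph{Pareto critical} if $v(x)=0$ \citep{fliege}. For convex objectives the two notions coincide. For $\ell\in\R^m_{++}$ we use the merit function of \citet{tanabe24}, applied to the objectives $f_i/\ell_i$:
\[
u_\ell(x):=\sup_{z\in\R^n}\min_{i\in[m]}\frac{f_i(x)-f_i(z)}{\ell_i}.
\]
It is nonnegative and vanishes exactly at the weak Pareto solutions. The supremum may be restricted to $f(z)\le f(x)$.

For $\alpha>1$ and \emph{weights} $\gamma\in\R^m_{++}$, the normalized direction is
\[
d_\gamma(x):=\argmin_{d\in\R^n}\ \max_{i\in[m]}\frac{\ip{\nabla f_i(x)}{d}}{\gamma_i}+\frac\alpha2\|d\|^2 .
\]

\begin{lemma}\label{lem:dir}
Let $d=d_\gamma(x)$ and $g_i=\nabla f_i(x)$.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
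\item We have $d=-\sum_i\nu_ig_i$ for some $\nu\ge0$ with $\alpha\ip{\nu}{\gamma}=1$. Moreover, $\alpha\ip{\nu'}{\gamma}\|d\|\le\|\sum_i\nu_i'g_i\|$ for every $\nu'\ge0$.
\item We have $\ip{g_i}{d}\le-\alpha\gamma_i\|d\|^2$ for all $i$, and $\alpha\min_i\gamma_i\|d\|\le\|v(x)\|\le\alpha\max_i\gamma_i\|d\|$.
\item If $\ip{g_i}{g_1}/\gamma_i\ge\|g_1\|^2/\gamma_1$ for all $i$, then $d=-g_1/(\alpha\gamma_1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By duality, $-\alpha d$ is the point of least norm in $\operatorname{conv}\{g_i/\gamma_i\}$. This gives (a), which implies the bounds on $\|v(x)\|$. A point $p$ of this convex hull has least norm if and only if $\ip{g_i/\gamma_i}{p}\ge\|p\|^2$ for all $i$. This gives the other claims.
\end{proof}

\subsection{Auto-conditioned methods with a forgetting rule}\label{sec:rules}

For a step $x^k=x^{k-1}+d^k$, write $s_k=\|d^k\|$ and
\[
y_i^k=\nabla f_i(x^k)-\nabla f_i(x^{k-1}),\qquad
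b_i^k=f_i(x^k)-f_i(x^{k-1})-\ip{\nabla f_i(x^{k-1})}{d^k}.
\]
We consider three local Lipschitz estimates, with the convention $0/0=0$:
\[
\text{(E1)}\quad L_i^k=\frac{2b_i^k}{s_k^2},\qquad
\text{(E2)}\quad L_i^k=\frac{\|y_i^k\|}{s_k},\qquad
\text{(E3)}\quad L_i^k=\frac{\|y_i^k\|^2}{\ip{y_i^k}{d^k}}.
\]
Jiang uses (E1), and Malitsky and Mishchenko use (E2). The cocoercivity estimate (E3) is the reciprocal of the short stepsize of \citet{bb}. If $f_i$ is convex and $L$-smooth, all three lie in $[0,L]$. By convexity and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:breg}
0\le b_i^k\le\ip{y_i^k}{d^k}\le L_i^ks_k^2\qquad\text{for (E2) and (E3).}
\end{equation}

A \emph{forgetting rule} is any function $R:[1,\infty)^2\to[1,\infty)$ with $R(r,r')\ge r$. No continuity or monotonicity is required. Algorithm~\ref{alg:one} shows how it is used. We omit a stopping test, so the sequence is always infinite.

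\begin{algorithm}[H]
\caption{AC-SDM and AC-NGDM with a forgetting rule $R$}\label{alg:one}
\begin{algorithmic}[1]
\Require $x^0\in\R^n$, $\alpha>1$, $L_0>0$, and one of (E1)--(E3).
\State $\gamma_i^0=\gamma_i^1=\Gamma_i^1=L_0$ for $i\in[m]$.
\For{$k=1,2,\ldots$}
\State $d^k=d_{\gamma^k}(x^{k-1})$ and $x^k=x^{k-1}+d^k$.
\State Compute $L_i^k$ for $i\in[m]$. In AC-SDM, replace each of them by $\max_jL_j^k$.
\State For $i\in[m]$, set
\[
\Gamma_i^{k+1}=\max\{L_i^k,\Gamma_i^k\},\qquad
\gamma_i^{k+1}=\max\left\{L_i^k,\ \frac{\Gamma_i^k}{R(\Gamma_i^k/\gamma_i^k,\ \Gamma_i^k/\gamma_i^{k-1})}\right\}.
\]
\EndFor
\end{algorithmic}
\end{algorithm}

Here $\Gamma_i^k\ge\gamma_i^k$ is the running maximum. The arguments of $R$ are the last two stepsizes, in units of $1/(\alpha\Gamma_i^k)$. The main examples are:
\begin{center}
\begin{tabular}{ll}
\toprule
$R(r,r')=r$ & no forgetting, as in \citet{jiang}\\
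$R(r,r')=r+G$ & additive increase of the stepsize\\
$R(r,r')=(1+\theta)r$ & discounted maximum, $\gamma_i^{k+1}=\max\{L_i^k,\gamma_i^k/(1+\theta)\}$\\
$R(r,r')=r\sqrt{1+r/r'}$ & the update of \citet{malitsky}, for $\alpha=2$ and (E2)\\
\bottomrule
\end{tabular}
\end{center}
The \emph{recovery sequence} of $R$ and its partial sums are
\[
r_0=r_1=1,\qquad r_{j+1}=R(r_j,r_{j-1}),\qquad T_N=\sum_{j=1}^Nr_j .
\]
They describe how the stepsize grows from its most cautious value while the new estimates are negligible.

\section{Convergence with linear recovery}

Throughout this section, the objectives are convex, $L$-smooth and bounded below, and Algorithm~\ref{alg:one} uses (E3). We set $m_*=1$ for AC-SDM and $m_*=m$ for AC-NGDM. We first bound the growth of the step lengths. We then show that slow growth compensates for all increases of the objectives.

\begin{lemma}\label{lem:step}
Let every $f_i$ be $\mu$-strongly convex, where $\mu=0$ is allowed, and let $\rho_k=\max_i\gamma_i^k/\gamma_i^{k+1}$. Then either $s_{k+1}\le s_k$, or
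\[
s_{k+1}^2\le\rho_k^2\Bigl(1-\frac{\mu}{\alpha\max_i\gamma_i^k}\Bigr)s_k^2 .
\]
\end{lemma}
\begin{proof}
Take $\nu$ from Lemma~\ref{lem:dir}(a) at iteration $k$. Put $Y=\sum_i\nu_iy_i^k$ and $B=\ip{\nu}{\gamma^{k+1}}$, so that $\alpha B\ge1/\rho_k$. Since $\sum_i\nu_i\nabla f_i(x^k)=Y-d^k$, the same lemma at iteration $k+1$ gives
\[
s_{k+1}\le\|Y-d^k\|/(\alpha B).
\]
By (E3), $\|y_i^k\|^2\le\gamma_i^{k+1}\ip{y_i^k}{d^k}$. The triangle and Cauchy--Schwarz inequalities then give $\|Y\|^2\le B\ip{Y}{d^k}$, that is, $\|Y-\frac B2d^k\|\le\frac B2s_k$.

If $B>1$, then $\|Y-d^k\|\le(\frac B2+|\frac B2-1|)s_k\le Bs_k$, and so $s_{k+1}\le s_k$. If $B\le1$, then $\|Y-d^k\|^2\le s_k^2-\ip{Y}{d^k}$. The claim follows because
\[
\ip{Y}{d^k}\ge\mu s_k^2\sum_i\nu_i\ge\frac{\mu s_k^2}{\alpha\max_i\gamma_i^k}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:lyap}
Let $\Lambda\in\R^m_{++}$, with equal components in the case of AC-SDM, and put $\pi_k=\max_i\gamma_i^k/\Lambda_i$. Let $0\le c<(\alpha-1)/m_*$. Suppose that $\pi_k\le1$ and $s_{k+1}^2\le(1+c\pi_k)s_k^2$ for all large $k$. Then
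\begin{equation}\label{eq:sum}
\sum_{k=1}^\infty\frac{\|v(x^{k-1})\|^2}{\max_i\gamma_i^k}<\infty .
\end{equation}
\end{lemma}
\begin{proof}
Lemma~\ref{lem:dir}(b) and \eqref{eq:breg} give $f_i(x^k)-f_i(x^{k-1})\le(\gamma_i^{k+1}-\alpha\gamma_i^k)s_k^2$. Define
\[
V_k=\sum_{i=1}^m\Bigl[\frac{f_i(x^{k-1})}{\Lambda_i}+\Bigl(1-\frac{\gamma_i^k}{\Lambda_i}\Bigr)s_k^2\Bigr].
\]
Since $\sum_i\gamma_i^k/\Lambda_i\ge(m/m_*)\pi_k$, for all large $k$ we have
\begin{align*}
V_{k+1}-V_k&\le\sum_{i=1}^m\Bigl[-(\alpha-1)\frac{\gamma_i^k}{\Lambda_i}s_k^2+\Bigl(1-\frac{\gamma_i^{k+1}}{\Lambda_i}\Bigr)(s_{k+1}^2-s_k^2)\Bigr]\\
&\le-m\Bigl(\frac{\alpha-1}{m_*}-c\Bigr)\pi_ks_k^2 .
\end{align*}
The sequence $V_k$ is bounded below, so $\sum_ks_k^2\max_i\gamma_i^k<\infty$. Lemma~\ref{lem:dir}(b) now gives \eqref{eq:sum}.
\end{proof}

\subsection{The convex case}

\begin{theorem}\label{thm:additive}
Let the objectives be convex, smooth and bounded below, and let Algorithm~\ref{alg:one} use \textup{(E3)}. Suppose that $R(r,r')\le r+G$ for all $r,r'$, where $G\ge0$ and
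\[
m_*G(2+G)<\alpha-1 .
\]
Then \eqref{eq:sum} holds. Consequently, $v(x^k)\to0$, $\min_{j\le k}\|v(x^j)\|=O(k^{-1/2})$, and every accumulation point of $\{x^k\}$ is a weak Pareto solution.
\end{theorem}
\begin{proof}
Let $\Lambda_i=\lim_k\Gamma_i^k\le\max\{L_0,L\}$, so that $\pi_k\le1$. The update gives $\gamma_i^k/\gamma_i^{k+1}\le1+G\gamma_i^k/\Gamma_i^k$. Hence
\[
\rho_k^2\le1+G(2+G)\max_i\gamma_i^k/\Gamma_i^k .
\]
Choose $c$ strictly between $G(2+G)$ and $(\alpha-1)/m_*$. Then $\rho_k^2\le1+c\pi_k$ for all large $k$, and Lemmas~\ref{lem:step} and~\ref{lem:lyap} give \eqref{eq:sum}. The other claims follow because the weights are bounded and $v$ is continuous.
\end{proof}

\subsection{The strongly convex case}

\begin{theorem}\label{thm:discount}
Let the problem have condition number at most $\kappa$. Let Algorithm~\ref{alg:one} use \textup{(E3)} and $R(r,r')=(1+\theta)r$, where $\theta\in(0,1]$ and
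\[
\theta^2\kappa<\frac{4(\alpha-1)}{9\alpha m_*}.
\]
Then the conclusions of Theorem~\ref{thm:additive} hold.
\end{theorem}
\begin{proof}
Let $\kappa=L/\mu$ and $\Lambda_i=L$. The contribution of $L_0$ to the weights decays geometrically, so $\pi_k\le1$ for all large $k$. Since $\rho_k^2\le1+3\theta$, the factor in Lemma~\ref{lem:step} is at most
\[
1+3\theta-\frac1{\alpha\kappa\pi_k}\le1+\frac94\alpha\theta^2\kappa\,\pi_k
\]
whenever it is positive. The last step is the arithmetic--geometric mean inequality. Apply Lemma~\ref{lem:lyap} with $c=\frac94\alpha\theta^2\kappa$.
\end{proof}

\section{Failure of faster recovery}

We now show that the growth conditions in Section~3 have the right order. The examples have two long parallel lanes. On each lane one objective determines the direction, both objectives have little curvature, and the stepsize recovers. The last step overshoots the end of the lane. This step and one sideways step bring the iterate to the other lane, where the objectives exchange roles. Along a lane the objectives decrease by $O(T_N)$, whereas the overshoot can raise an objective by an amount of order $r_N^2$. The orbit can therefore close when $r_N^2$ is much larger than $T_N$.

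We prescribe values and gradients along the orbit and then apply the following lemma.

\begin{lemma}\label{lem:ext}
Let $X\subset\R^n$, $\varphi:X\to\R$, $g:X\to\R^n$, $\mu\in(0,1]$ and $\Lambda>0$. Put $D(x,z)=\varphi(z)-\varphi(x)-\ip{g(x)}{z-x}$, and suppose that
\begin{equation}\label{eq:interp}
D(x,z)\ge\max\bigl\{\mu\|z-x\|^2,\ \|g(z)-g(x)\|^2/\Lambda\bigr\}\qquad(x,z\in X).
\end{equation}
Then $\varphi$ extends to a $\mu$-strongly convex, $(2\Lambda+3)$-smooth function on $\R^n$ whose gradient equals $g$ on $X$.
\end{lemma}
\begin{proof}
We use the theorem of \citet{azagra}: data on an arbitrary set that satisfy $D(x,z)\ge\|g(z)-g(x)\|^2/(2K)$ for all pairs extend to a convex $K$-smooth function. For finite sets, see also \citet{taylor}.

Replace $\varphi$ by $\varphi-\frac\mu2\|\cdot\|^2$ and $g(x)$ by $\tilde g(x)=g(x)-\mu x$. The new gap is $\tilde D=D-\frac\mu2\|z-x\|^2\ge D/2$. Also,
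\[
\|\tilde g(z)-\tilde g(x)\|^2\le2\Lambda D+2\mu D\le4(\Lambda+1)\tilde D .
\]
Extend the new data with $K=2\Lambda+2$ and add back the quadratic.
\end{proof}

\subsection{Periodic orbits in the plane}

\begin{theorem}\label{thm:cycle}
For every $\alpha>1$ there is a constant $C_\alpha>1$ with the following property. Let $R$ be a forgetting rule such that
\begin{equation}\label{eq:fast}
r_N^2\ge C_\alpha T_N\qquad\text{for some }N\ge1 .
\end{equation}
Fix $m\ge2$, $L_0>0$, either version of Algorithm~\ref{alg:one}, and any of \textup{(E1)--(E3)}. Then there are smooth strongly convex objectives on $\R^2$, with condition number at most $C_\alpha T_N$, and a nonempty open set $U\subset\R^2$, such that for every $x^0\in U$ the sequence $\{x^k\}_{k\ge1}$ is periodic and contains no Pareto critical point.

Condition \eqref{eq:fast} holds whenever $\sup_Nr_N/N=\infty$.
\end{theorem}
\begin{proof}
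The last claim follows from $T_N\le Nr_N$. By repeating an objective and scaling $f$, we may assume that $m=2$ and $L_0=1$. Define constants that depend only on $\alpha$:
\begin{gather*}
\beta=\frac{\alpha+1}2,\qquad \varepsilon=\frac1{20\alpha},\qquad h=\frac1{10\alpha},\\
M=1+\Bigl\lceil\log_\beta\frac2\varepsilon\Bigr\rceil,\qquad
\bar\sigma=2\Bigl(1-\frac\beta\alpha\Bigr)^{-M},\qquad \omega=\frac{2\bar\sigma}\varepsilon .
\end{gather*}
Take $N$ as in \eqref{eq:fast}, which forces $N\ge2$, and put
\[
\delta=\frac{T_N}{r_N^2},\quad \mu=\frac1{2T_N},\quad J=M+N,\quad s=\frac{r_N}\alpha,\quad S=\varepsilon s,\quad H=hSs .
\]
The constants in $O(\cdot)$ below depend only on $\alpha$. Since $1/r_N\le\delta$, we have
\begin{equation}\label{eq:small}
1=O(\delta s),\qquad T_N=O(\delta s^2),\qquad \mu\le\delta .
\end{equation}
By taking $C_\alpha$ large, we may assume that $\delta$ is as small as needed.

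\medskip\noindent\emph{Step 1: a lane.}
A lane consists of $M$ steps that reset the weights to $1$, followed by $N$ recovery steps. For a parameter $\zeta\in[\varepsilon/2,1]$, chosen in Step~3, define the intended weights $\zeta_j$ and curvatures $\lambda_j$ by
\begin{align*}
\zeta_j&=\min\{1,\beta^{j-1}\zeta\}\quad(1\le j\le M),& \zeta_{M+j}&=1/r_j\quad(1\le j\le N),\\
\lambda_j&=\zeta_{j+1}\quad(1\le j\le M),& \lambda_j&=\mu\quad(M<j<J).
\end{align*}
Then $\zeta_M=\zeta_{M+1}=1$ and $\mu\le\lambda_j\le1$. Define slopes $\sigma_0,\dots,\sigma_{J-1}$ and positions $\xi_0,\dots,\xi_J$ by
\[
\sigma_{J-1}=1,\quad \sigma_j=\Bigl(1-\frac{\lambda_j}{\alpha\zeta_j}\Bigr)\sigma_{j-1},\qquad
\xi_0=0,\quad \xi_j=\xi_{j-1}+\frac{\sigma_{j-1}}{\alpha\zeta_j}.
\]
Each of the first $M$ factors in the recursion for $\sigma_j$ is at least $1-\beta/\alpha$. The product of the others is at least $1-\mu T_N/\alpha\ge1/2$. Therefore
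\[
1\le\sigma_j\le\bar\sigma,\qquad \xi_J=O(T_N),\qquad \xi_J-\xi_{J-1}=s .
\]
Since $\sigma_{j-1}-\sigma_j=\lambda_j(\xi_j-\xi_{j-1})$, there is a $C^1$ function $\psi$ on $[0,\xi_{J-1}]$ with $\psi(\xi_{J-1})=0$, $\psi'(\xi_j)=-\sigma_j$, and $\psi''=\lambda_j$ on $(\xi_{j-1},\xi_j)$. It satisfies $0\le\psi=O(T_N)$. The numbers $\sigma_j$, $\xi_j$ and $\psi(\xi_j)$ depend continuously on $\zeta$.

\medskip\noindent\emph{Step 2: the data.}
For a number $a>0$ specified below, and for $0\le j<J$, prescribe:
\begin{center}
\begin{tabular}{lll}
\toprule
point $x$ & value $\varphi(x)$ & gradient $g(x)$\\
\midrule
$P=(0,0)$ & $0$ & $(-S,-S)$\\
$A_j=(a+\xi_j,\ a)$ & $-3H+\psi(\xi_j)$ & $(-\sigma_j,\ 0)$\\
$Q=(a+\xi_J,\ a)$ & $-2H$ & $(2S,\ 0)$\\
$B_j=(\xi_J-\xi_j,\ 0)$ & $-2H+\psi(\xi_j)+\omega(\xi_{J-1}-\xi_j)$ & $(\omega+\sigma_j,\ -3S)$\\
\bottomrule
\end{tabular}
\end{center}
The objectives will be $f_1=\varphi$ and $f_2(x)=\varphi(Q-x)$, and the orbit will be
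\[
P,\ A_0,\dots,A_{J-1},\ Q,\ B_0,\dots,B_{J-1},\ P,\ \dots
\]
The reflection $x\mapsto Q-x$ exchanges $f_1$ with $f_2$, $P$ with $Q$, and $A_j$ with $B_j$. Thus the estimate for $f_2$ on a step equals the estimate for $\varphi$ on the reflected step.

On the steps $A_{j-1}\to A_j$ and $B_{j-1}\to B_j$, $1\le j<J$, the data give $y=\lambda_jd$ and $b=\lambda_j\|d\|^2/2$. All three estimates equal $\lambda_j$ there.

Let $E$ and $E'$ be the chosen estimate for $\varphi$ on the steps $B_{J-1}\to P$ and $A_{J-1}\to Q$, respectively. These steps are $(-s,0)$ and $(s,0)$. Neither $E$ nor $E'$ depends on $a$ or $\zeta$, so we may define
\[
a=\frac S{\alpha E}.
\]
By \eqref{eq:small}, the four steps that involve $P$ or $Q$ have the following data, up to errors $O(\delta s)$ in $y$ and $O(\delta s^2)$ in $b$. The first two rows determine $E$ and show that $a=O(s)$, which is used for the last two.
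\begin{center}
\begin{tabular}{llll}
\toprule
step & $d$ & $y$ & $b$\\
\midrule
$B_{J-1}\to P$ & $(-s,0)$ & $(-S,2S)$ & $2H$\\
$A_{J-1}\to Q$ & $(s,0)$ & $(2S,0)$ & $H$\\
$P\to A_0$ & $(a,a)$ & $(S,S)$ & $2Sa-3H$\\
$Q\to B_0$ & $(-a,-a)$ & $(-2S,-3S)$ & $2Sa$\\
\bottomrule
\end{tabular}
\end{center}
Substitution gives the following values, each up to $O(\delta)$, uniformly in $\zeta$.
\begin{center}
\begin{tabular}{llllll}
\toprule
 & $E$ & $E'$ & $a/s$ & estimate on $P\to A_0$ & estimate on $Q\to B_0$\\
\midrule
(E1) & $4h\varepsilon$ & $2h\varepsilon$ & $5/2$ & $(20-12h)\varepsilon/25$ & $4\varepsilon/5$\\
(E2) & $\sqrt5\,\varepsilon$ & $2\varepsilon$ & $1/(\sqrt5\,\alpha)$ & $\sqrt5\,\alpha\varepsilon$ & $\sqrt{65/2}\,\alpha\varepsilon$\\
(E3) & $5\varepsilon$ & $2\varepsilon$ & $1/(5\alpha)$ & $5\alpha\varepsilon$ & $13\alpha\varepsilon$\\
\bottomrule
\end{tabular}
\end{center}
For small $\delta$, the estimates in the last two columns lie in $[\varepsilon/2,1]$, and
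\begin{equation}\label{eq:order}
1/r_N<E'<E<1,\qquad Sa\ge2H-O(\delta s^2).
\end{equation}

\medskip\noindent\emph{Step 3: choice of $\zeta$.}
For AC-NGDM, let $\hat L(\zeta)$ be the estimate on $P\to A_0$. For AC-SDM, let it be the larger of the estimates on $P\to A_0$ and $Q\to B_0$. The number $1/R(1/E,r_N)$ is at most $E<1$ and does not depend on $\zeta$. Hence the right side of
\begin{equation}\label{eq:fix}
\zeta=\max\{\hat L(\zeta),\ 1/R(1/E,r_N)\}
\end{equation}
maps $[\varepsilon/2,1]$ continuously into itself. We fix a solution $\zeta$ of \eqref{eq:fix}.

\medskip\noindent\emph{Step 4: extension.}
If $x\ne z$ lie on the same lane, then $\mu\le\psi''\le1$ gives
\[
D(x,z)\ge\tfrac\mu2\|z-x\|^2,\qquad D(x,z)\ge\tfrac12\|g(z)-g(x)\|^2 .
\]
For the other pairs, $D(x,z)$ is at least the entry in the following table minus $O(\delta s^2)$. We use \eqref{eq:small}, the bound $O(T_N)$ on all distances, and $\xi_J-\xi_j\ge s$ for $j<J$.
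\begin{center}
\begin{tabular}{lcccc}
\toprule
 & $z=P$ & $z=A_l$ & $z=Q$ & $z=B_l$\\
\midrule
$x=P$ & & $2Sa-3H$ & $2Sa-2H$ & $Ss-2H$\\
$x=A_j$ & $3H$ & & $H$ & $H$\\
$x=Q$ & $2H$ & $2Ss-H$ & & $2Sa$\\
$x=B_j$ & $2H$ & $3Sa-H$ & $3Sa$ & \\
\bottomrule
\end{tabular}
\end{center}
By \eqref{eq:order} and $Ss\ge10H$, these gaps are at least $H/2=h\varepsilon s^2/2$ for small $\delta$. For the same pairs, $\mu\|z-x\|^2=O(T_N)=O(\delta s^2)$ and $\|g(z)-g(x)\|^2=O(s^2)$. Thus \eqref{eq:interp} holds strictly for all distinct orbit points, with $\mu/4$ in place of $\mu$ and some $\Lambda>2\alpha$ that depends only on $\alpha$.

We add data on a small open ball $U$ centered at $A_M$:
\[
\varphi(x)=\varphi(A_M)+\ip{g(A_M)}{x-A_M}+\tfrac\alpha2\|x-A_M\|^2,\qquad g(x)=g(A_M)+\alpha(x-A_M).
\]
Inequality \eqref{eq:interp} holds for pairs within $U$. If $U$ is small, it also holds between $U$ and the other orbit points, by continuity. Lemma~\ref{lem:ext} extends $\varphi$ to $\R^2$ with condition number $O(1/\mu)=O(T_N)$. This defines $f_1$ and $f_2$.

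\medskip\noindent\emph{Step 5: the iterates.}
All estimates on the orbit are at most $1$, so the running maxima remain equal to $1$. At $A_j$ the gradients of $f_1$ and $f_2$ are $(-\sigma_j,0)$ and $(-\omega-\sigma_j,3S)$. Suppose that the weights used there satisfy
\begin{equation}\label{eq:drive}
\gamma_1=\zeta_{j+1},\qquad\text{and either}\quad\gamma_2=\gamma_1\quad\text{or}\quad\gamma_1\ge\varepsilon/2,\ \gamma_2\le1 .
\end{equation}
Then $(\omega+\sigma_j)/\gamma_2>\sigma_j/\gamma_1$. By Lemma~\ref{lem:dir}(c), the next iterate is $A_{j+1}$, where $A_J:=Q$.

Say that the method is \emph{reset} if its current and previous weights all equal $1$. Suppose that it is reset at $A_M$. Since $\mu<1/r_N$, induction and \eqref{eq:drive} show that it visits $A_{M+1},\dots,A_{J-1},Q$, using the common weights $1/r_1,\dots,1/r_N$.

By symmetry, if the method is reset at $B_M$, it follows the second lane to $P$. By \eqref{eq:order}, its weights at $P$ are $(E,E')$ for AC-NGDM and $(E,E)$ for AC-SDM. The gradients at $P$ are $(-S,-S)$ and $(-2S,0)$, so Lemma~\ref{lem:dir}(c) gives the step $(a,a)$ to $A_0$. By \eqref{eq:fix}, the new weights satisfy $\gamma_1=\zeta_1$ and $\gamma_2\le1$.

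For $1\le j\le M$, both estimates on the step $A_{j-1}\to A_j$ equal $\zeta_{j+1}\in[\zeta_j,1]$. Thus \eqref{eq:drive} persists, and the method reaches $A_M$. The last two estimates are $\lambda_{M-1}=\lambda_M=1$, so it is reset there. We have shown that a reset at $B_M$ leads to a reset at $A_M$. The converse follows by symmetry. Hence the run from $x^0=A_M$ is periodic. All its steps are nonzero, so by Lemma~\ref{lem:dir}(b) none of its points is Pareto critical.

Finally, let $x^0\in U$. At $A_M$, the condition of Lemma~\ref{lem:dir}(c) is strict for $i=2$. After shrinking $U$, we therefore have $x^1=x^0-g(x^0)/\alpha=A_{M+1}$. The estimates $L_i^1$ tend to $\mu<1/r_2$ as $x^0\to A_M$. After shrinking $U$ again, the weights and running maxima also agree with those of the periodic run. The two runs coincide from $k=1$ on.
\end{proof}

\subsection{The exact limits of forgetting}

Fix $m\ge2$. Call a method \emph{convergent} on a class of problems if $v(x^k)\to0$ for every problem in the class, in every dimension, and for all $x^0$ and $L_0$.

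\begin{corollary}\label{cor:iff}
Let $R(r,r')=r+\chi(r)$, where $\chi$ is positive and nondecreasing. Consider either version of Algorithm~\ref{alg:one} with \textup{(E3)}. There is an $\alpha>1$ for which it is convergent on smooth strongly convex problems if and only if $\chi$ is bounded.
\end{corollary}
\begin{proof}
If $\chi$ is bounded, apply Theorem~\ref{thm:additive} with $\alpha$ large. Otherwise, $r_j\to\infty$ and $r_{j+1}-r_j\to\infty$. Then $r_N/N\to\infty$, and Theorem~\ref{thm:cycle} applies for every $\alpha>1$.
\end{proof}

\begin{corollary}\label{cor:kappa}
Consider either version of Algorithm~\ref{alg:one} with \textup{(E3)} and $R(r,r')=(1+\theta)r$, $\theta\in(0,1]$. On problems with condition number at most $\kappa$, it is convergent if $\theta^2\kappa<4(\alpha-1)/(9\alpha m_*)$, and it is not convergent if $\theta^2\kappa\ge8C_\alpha^2$.
\end{corollary}
\begin{proof}
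The first claim is Theorem~\ref{thm:discount}. For the second, take the first $N$ with $r_N\ge2C_\alpha/\theta$. Then $r_N\le4C_\alpha/\theta$ and $T_N\le2r_N/\theta$. Hence \eqref{eq:fast} holds and $C_\alpha T_N\le8C_\alpha^2/\theta^2\le\kappa$.
\end{proof}

\begin{corollary}
With the Malitsky--Mishchenko rule, neither version of Algorithm~\ref{alg:one} is convergent on smooth strongly convex problems. A counterexample exists with $m=n=2$.
\end{corollary}
\begin{proof}
The recovery sequence satisfies $r_{j+1}\ge\sqrt2\,r_j$ for $j\ge1$, so Theorem~\ref{thm:cycle} applies.
\end{proof}

Malitsky and Mishchenko impose no growth restriction on the second stepsize. With that initialization, the same cycle is obtained from $x^0=A_{M-1}$, because the first estimates then equal $L_0$.

\section{An anchored method with geometric recovery}

In the cycles above, the direction-finding subproblem takes no account of an earlier increase of an objective. We now measure predicted values against an \emph{anchor} $w^k$, the latest iterate that was no worse than the preceding anchor in every objective. Offsets by earlier function values also appear in the accelerated method of \citet{tanabe23}. In addition, when an estimate is more than twice its weight, we temporarily enlarge all weights by a common factor.

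\begin{algorithm}[H]
\caption{Anchored AC-NGDM}\label{alg:two}
\begin{algorithmic}[1]
\Require $x^0\in\R^n$ and $L_0>0$.
\State $w^0=x^0$, $c_1=1$, and $\gamma_i^1=L_0$ for $i\in[m]$.
\For{$k=1,2,\ldots$}
\State Set $W^k=64c_k\gamma^k$ and $x^k=x^{k-1}+d^k$, where
\begin{equation}\label{eq:sub}
d^k=\argmin_{d\in\R^n}\ \max_{i\in[m]}\frac{f_i(x^{k-1})+\ip{\nabla f_i(x^{k-1})}{d}-f_i(w^{k-1})}{W_i^k}+\frac12\|d\|^2 .
\end{equation}
\State Set $w^k=x^k$ if $f(x^k)\le f(w^{k-1})$, and $w^k=w^{k-1}$ otherwise.
\State Compute $L_i^k$ by (E2) and set $\gamma_i^{k+1}=\max\{L_i^k,\ 2^{-1/(200m)}\gamma_i^k\}$ for $i\in[m]$.
\State Set $c_{k+1}=16c_k$ if $L_i^k>2\gamma_i^k$ for some $i$, and $c_{k+1}=\max\{1,2^{-1/16}c_k\}$ otherwise.
\EndFor
\end{algorithmic}
\end{algorithm}

Each iteration evaluates the objectives and their gradients at one point, and every step is taken. When $w^{k-1}=x^{k-1}$ and $c_k=1$, the step is that of AC-NGDM with $\alpha=64$. The numerical constants are chosen for a short proof.

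\subsection{The basic estimate}

Call iteration $k$ \emph{regular} if $L_i^k\le2\gamma_i^k$ for all $i$. Put $\rho=21/20$ and, in this section, $\rho_k=\max_iW_i^k/W_i^{k+1}$. The updates give $\rho_k\le\rho$ for all $k$, and $\rho_k\le1/15$ for irregular $k$. They also give
\begin{equation}\label{eq:LW}
L_i^k\le W_i^{k+1}/64\quad\text{for all }k,\qquad L_i^k\le W_i^k/32\quad\text{for regular }k .
\end{equation}
Let $\tau_k$ be the value of the maximum in \eqref{eq:sub} at $d^k$, and define
\[
\Phi_k(x)=\max_i\frac{f_i(x)-f_i(w^{k-1})}{W_i^k},\qquad p_k=\Phi_k(x^{k-1}).
\]
The anchor rule ensures that $p_k\ge0$. As in \citet{malitsky}, we will use the decrease in one step to pay for the next.

\begin{lemma}\label{lem:basic}
Let the objectives be convex and differentiable. Let $K\ge1$ and $f(z)\le f(w^K)$, and put $h_k=-\Phi_k(z)\ge0$ for $k\le K+1$. Then
\begin{gather}
\|x^k-z\|^2\le\|x^{k-1}-z\|^2-s_k^2-2(\tau_k+h_k)\qquad(k\le K),\label{eq:fejer}\\
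p_{k+1}\le\rho\,\tau_k^++s_k^2/64\qquad(k\le K),\label{eq:debt}\\
\sum_{k=1}^K\tau_k^-\le2s_1^2+4h_1+\frac14\sum_{k=1}^K(h_k+\tau_k^++s_k^2),\label{eq:loss}\\
\|x^K-z\|^2+\sum_{k=1}^K\Bigl(h_k+\tau_k^++\frac12s_k^2\Bigr)\le\bigl(\|x^0-z\|+4s_1\bigr)^2.\label{eq:main}
\end{gather}
\end{lemma}
\begin{proof}
The objective of \eqref{eq:sub} is $1$-strongly convex, and its first term is at most $\Phi_k(x^{k-1}+d)$. Comparing $d^k$ with $d=z-x^{k-1}$ gives \eqref{eq:fejer}. Comparing it with $d=0$, and using $p_k\ge0$, gives
\begin{equation}\label{eq:Delta}
\Delta_k:=p_k-\tau_k\ge\max\{s_k^2,\tau_k^-\}.
\end{equation}
By \eqref{eq:breg},
\begin{equation}\label{eq:value}
f_i(x^k)-f_i(w^{k-1})\le\tau_kW_i^k+L_i^ks_k^2 .
\end{equation}
Together with \eqref{eq:LW}, this proves \eqref{eq:debt} when $w^k=w^{k-1}$. When $w^k=x^k$, we have $p_{k+1}=0$.

\medskip\noindent\emph{Step 1: the decrease in regular iterations.}
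Put $e_k=p_k+h_k\ge0$. We claim that, for $k\le K$,
\begin{equation}\label{eq:e}
e_{k+1}\le\rho\bigl(\Phi_k(x^k)+h_k\bigr).
\end{equation}
If $\Phi_k(x^k)>0$, the anchor is unchanged, so $p_{k+1}\le\rho\Phi_k(x^k)$ and $h_{k+1}\le\rho h_k$. Otherwise $w^k=x^k$ and $p_{k+1}=0$. Choose $j$ with $h_k=(f_j(w^{k-1})-f_j(z))/W_j^k$. Since $f_j(x^k)\ge f_j(z)$,
\[
h_{k+1}\le\rho\,\frac{f_j(x^k)-f_j(z)}{W_j^k}\le\rho\bigl(\Phi_k(x^k)+h_k\bigr).
\]
This proves \eqref{eq:e}.

For regular $k$, \eqref{eq:LW} and \eqref{eq:value} give $\Phi_k(x^k)\le\tau_k+s_k^2/32$. By \eqref{eq:Delta} and \eqref{eq:e},
\[
\tfrac{31}{32}\Delta_k\le e_k-e_{k+1}/\rho .
\]
For irregular $k$, we use \eqref{eq:debt}, $\tau_k^+\le p_k$ and $h_{k+1}\le\rho h_k$ to get
\[
0\le e_k-e_{k+1}/\rho+s_k^2/64 .
\]
In the rest of the proof, sums run over $1\le k\le K$. Adding these inequalities and using $e_1=h_1$ yields
\begin{equation}\label{eq:credit}
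\frac{31}{32}\sum_{k\text{ regular}}\Delta_k\le h_1+\frac1{21}\sum e_k+\frac1{64}\sum s_k^2 .
\end{equation}

\medskip\noindent\emph{Step 2: the next predicted decrease.}
The optimality conditions of \eqref{eq:sub} give $\nu\ge0$ such that
\begin{gather*}
\ip{\nu}{W^k}=1,\qquad d^k=-\sum_i\nu_i\nabla f_i(x^{k-1}),\\
\sum_i\nu_i\bigl[f_i(x^{k-1})+\ip{\nabla f_i(x^{k-1})}{d^k}-f_i(w^{k-1})\bigr]=\tau_k .
\end{gather*}
For $k=1$, these relations and convexity show that
\begin{equation}\label{eq:first}
\tau_1=-s_1^2,\qquad h_1\le\ip{\nu}{f(x^0)-f(z)}\le s_1\|x^0-z\| .
\end{equation}
For general $k$, put $B=\ip{\nu}{W^{k+1}}\ge1/\rho_k$. By the definition of $\tau_{k+1}$,
\[
B\tau_{k+1}\ge\ip{\nu}{f(x^k)-f(w^k)}+\Bigl\langle\sum_i\nu_i\nabla f_i(x^k),\,d^{k+1}\Bigr\rangle .
\]
The first term is zero if $w^k=x^k$. Otherwise it is at least $\tau_k$, by convexity. By (E2) and \eqref{eq:LW}, $\|\sum_i\nu_i\nabla f_i(x^k)\|\le(1+B/64)s_k$. Consequently,
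\[
\tau_{k+1}^-\le\rho_k\tau_k^-+\bigl(\rho_k+\tfrac1{64}\bigr)s_ks_{k+1}
\le\rho_k\tau_k^-+2\bigl(\rho_k+\tfrac1{64}\bigr)^2s_k^2+\tfrac18s_{k+1}^2 .
\]
The bounds on $\rho_k$ and \eqref{eq:Delta} now give
\begin{equation}\label{eq:next}
\tau_{k+1}^-\le\tfrac18s_{k+1}^2+
\begin{cases}
\frac{10}3\Delta_k,&k\text{ regular},\\[2pt]
\frac1{15}\tau_k^-+\frac1{64}s_k^2,&k\text{ irregular}.
\end{cases}
\end{equation}

\medskip\noindent\emph{Step 3: summation.}
Sum \eqref{eq:next} over $k<K$, and use \eqref{eq:credit} and \eqref{eq:first}:
\[
\frac{14}{15}\sum\tau_k^-\le s_1^2+\frac9{64}\sum s_k^2+\frac{320}{93}\Bigl(h_1+\frac1{21}\sum e_k+\frac1{64}\sum s_k^2\Bigr).
\]
Hence $\sum\tau_k^-\le2s_1^2+4h_1+0.18\sum e_k+0.21\sum s_k^2$. By \eqref{eq:debt} and $p_1=0$, we have $\sum e_k\le\sum(h_k+\rho\tau_k^++s_k^2/64)$. This proves \eqref{eq:loss}. Summing \eqref{eq:fejer} and inserting \eqref{eq:loss} gives
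\[
\|x^K-z\|^2+\frac32\sum(h_k+\tau_k^+)+\frac12\sum s_k^2\le\|x^0-z\|^2+4s_1^2+8h_1 .
\]
Together with \eqref{eq:first}, this implies \eqref{eq:main}.
\end{proof}

\subsection{Global convergence and rate}

\begin{assumption}\label{ass}
Each $f_i$ is convex with a locally Lipschitz gradient, and the set $\Omega=\{x:f(x)\le f(x^0)\}$ has finite diameter $\Theta$.
\end{assumption}

\begin{theorem}\label{thm:anchor}
Suppose that Assumption~\ref{ass} holds, and consider Algorithm~\ref{alg:two}.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Let $\ell\in\R^m_{++}$ satisfy $L_i^k\le\ell_i$ for all $i$ during the $N$ iterations $k=k_0,\dots,K$. Put
\[
N_0=1+265\,m\max_i\Bigl|\log_2\frac{\gamma_i^{k_0}}{\ell_i}\Bigr|+16\log_2c_{k_0}.
\]
If $N\ge6N_0$, then
\[
u_\ell(w^K)\le\frac{128\,(\Theta+4\|d^1\|)^2}{N}.
\]
\item The sequence $\{x^k\}$ converges to a weak Pareto solution $x^*$ with $f(x^*)\le f(x^0)$.
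\end{enumerate}
\end{theorem}
\begin{proof}
(a) We first show that $W^k\le64\ell$ in at least half of the $N$ iterations. Let $q=\max_i|\log_2(\gamma_i^{k_0}/\ell_i)|$. For $k_0\le k\le K+1$,
\[
\gamma_i^k\le\max\bigl\{\ell_i,\ 2^{-(k-k_0)/(200m)}\gamma_i^{k_0}\bigr\}.
\]
Thus $\gamma^k\le\ell$ in all but at most $200mq+1$ of the iterations.

Let $n_0$ of the iterations be irregular. The increment of $\sum_i\log_2\gamma_i^k$ is at least $-1/200$ in every iteration, and at least $1-1/200$ in an irregular one. Its total increase is at most $mq$. Hence $n_0\le N/200+mq$.

The nonnegative integer $16\log_2c_k$ increases by $64$ in an irregular iteration. It decreases by $1$ in a regular iteration with $c_k>1$. So $c_k>1$ in at most $65n_0+16\log_2c_{k_0}$ of the iterations. Altogether, $W^k\le64\ell$ fails at most $N/3+N_0\le N/2$ times.

Now let $f(z)\le f(w^K)$, so that $z\in\Omega$. Whenever $k\le K$ and $W^k\le64\ell$,
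\[
h_k\ge\frac1{64}\min_i\frac{f_i(w^K)-f_i(z)}{\ell_i}.
\]
Insert this in \eqref{eq:main} and take the supremum over $z$.

(b) The anchors lie in $\Omega$, and \eqref{eq:main} with $z=w^K$ gives $\|x^K-w^K\|\le\Theta+4s_1$. The iterates therefore stay in a closed ball. The gradients are Lipschitz on this ball, so one vector $\ell$ bounds all the estimates. By (a) and its proof with $k_0=1$, we have $u_\ell(w^k)\to0$, and $W^k\le64\ell$ for infinitely many $k$.

The vectors $f(w^k)$ decrease to a limit $\bar f$, and $Z=\{z:f(z)\le\bar f\}$ is nonempty because $\Omega$ is compact. For $z\in Z$, Lemma~\ref{lem:basic} holds for every $K$. By \eqref{eq:main}, \eqref{eq:loss} and \eqref{eq:debt}, we obtain $\sum_k\tau_k^-<\infty$ and $p_k\to0$.

When $W^k\le64\ell$, we have $f(x^{k-1})\le f(w^{k-1})+64p_k\ell$. Hence $\{x^k\}$ has an accumulation point $x^*\in Z$. By \eqref{eq:fejer},
\[
\|x^k-x^*\|^2\le\|x^{k-1}-x^*\|^2+2\tau_k^- .
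\]
The errors are summable, so $x^k\to x^*$. Finally, $f(x^*)\le f(w^k)$ for every $k$, so $u_\ell(x^*)\le u_\ell(w^k)\to0$.
\end{proof}

In part (a), the numbers $\ell_i$ need only bound the estimates of the last $N$ iterations, separately for each objective. Earlier estimates affect the result only through the logarithms in the delay $N_0$.

\section{Conclusion}

We determined how fast AC-SDM and AC-NGDM can forget within the class of rules in Algorithm~\ref{alg:one}. For smooth convex objectives that are bounded below, small additive increases of the stepsize are safe with the cocoercivity estimate. Superlinear recovery produces cycles for all three estimates, already with two strongly convex objectives in the plane. Geometric recovery becomes possible in the anchored method, which also needs no global Lipschitz constant.

Several questions remain. Theorem~\ref{thm:additive} does not cover the estimates (E1) and (E2) or nonconvex objectives. Theorem~\ref{thm:cycle} does not cover rules that depend on the iteration counter or on the whole history. We do not know whether the factors $m$ in Sections~3 and~5 are necessary. The constants of Algorithm~\ref{alg:two} are conservative, and we have not tested it numerically.

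\end{document}
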